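# Orthogonal Bootstrap Revisited: A Short Proof of the Simulation Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Bootstrap simulates only the part of a statistic that its influence function does not explain. Liu, Blanchet, Ying and Lu showed that this reduces the Monte Carlo variance by a factor of the sample size for smooth functionals of kernel mean embeddings. We give a short, self-contained proof for both debiasing and variance estimation. It rests on one observation: on every data set, each moment of a resampled mean is controlled by its second moment. The proof needs a first moment of the kernel in place of a fourth. It also determines exactly when the stated lower bounds for the Standard Bootstrap hold.

## 1. Introduction

An output computed from estimated input distributions inherits their sampling noise. The Bootstrap (Efron, 1979) measures the resulting bias and variance by recomputing the output on $B$ resamples of the $n$ observations. Since $B$ is finite, the answer carries a *simulation error*. Since each recomputation may be costly, one wants this error to be small for small $B$.

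**Orthogonal Bootstrap** (Liu et al., 2024) splits each replication into a linear *non-orthogonal part*, treated exactly, and a residual *orthogonal part*, which is simulated. The main result of that paper has two halves, its Theorems 2.3 and 3.2. The simulation variance falls from order $1/(Bn)$ to $1/(Bn^2)$ for debiasing, and from order $1/(Bn^2)$ to $1/(Bn^3)$ for variance estimation.

We prove both halves by holding the data fixed. All four simulation errors are then bounded in terms of two empirical sums of squares. The randomness of the data enters only when we find the sizes of these two sums.

### 1.1. Related Work

The closest work is Liu et al. (2024), which contains the only earlier proof we know in this generality. Following Lam & Qian (2022), it introduces smoothness conditions at both the true and the empirical input model. It verifies them through moment bounds for V-statistics and $L^4$ convergence of the empirical influence function (its Theorem B.18). It then uses exact formulas for the fourth moment of the linear part (Lemma B.5) and for the covariances of a sample covariance matrix (Lemma B.9). We keep its decomposition and its Taylor bound on the residual. We need neither the intermediate conditions, the $L^4$ convergence, nor either exact formula.

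Using the linear approximation as a bootstrap control variate is older; see Davison et al. (1986), Efron (1990) and Davison & Hinkley (1997, Chapter 9). For smooth functions of finite-dimensional means, Hall (1989) obtained the order $1/(Bn^2)$ for bias estimation. In that model, the asymptotic simulation variance of Standard Bootstrap debiasing appears in Chang & Hall (2014, Theorem 1), under six bounded derivatives and six moments.

Our tools are classical, and we prove them where they are stated. Lemma A.1 is an inequality of the type of Rosenthal (1970). It uses the usual cancellation of unrepeated indices, as do Serfling (1980, Section 6.3.2) and Liu et al. (2024). The gain comes from applying it to a resample, where the higher moments drop out of the bound. Lemma A.2 is the pair counting of Hoeffding (1948).

### 1.2. Contribution

- We derive both theorems from one moment inequality and one identity: up to a constant, the Standard Bootstrap equals the Orthogonal Bootstrap plus the Standard Bootstrap of the linear part.
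- We obtain all the stated upper bounds under weaker hypotheses. The condition $\mathbb E\,k(X,X)^4<\infty$ becomes $\mathbb E\,k(X,X)<\infty$, and the condition on the fourth power of the gradient is dropped.
- We prove the lower bounds in every case in which they are true. As printed, they omit some necessary conditions, which we identify exactly.

### 1.3. Organization of the Paper

Sections 2 and 3 state the results for debiasing and variance estimation. Section 4 gives examples that test the hypotheses. The complete proofs are in the appendix.

### 1.4. Notation

The symbols $\mathbb E_*$, $\operatorname{Var}_*$ and $\operatorname{sd}_*=\sqrt{\operatorname{Var}_*}$ refer to resampling with the data held fixed, and $\|W\|_p=(\mathbb E_*|W|^p)^{1/p}$. A norm without a subscript is a Hilbert space norm. For values $W^1,\dots,W^B$, put
$$
\overline W=\frac1B\sum_{b}W^b,\qquad Q(W)=\frac1B\sum_b(W^b-\overline W)^2=\frac1{B^2}\sum_{a<b}(W^a-W^b)^2 .
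$$
The relation $\lesssim$ hides an absolute constant. The symbols $O_p,o_p,\Theta_p$ refer to the law of the data as $n\to\infty$, with $B=B_n$ deterministic. Thus $Z_n=\Theta_p(r_n)$ means that $Z_n/r_n$ is asymptotically bounded away from $0$ and $\infty$ in probability.

## 2. Debiasing via Orthogonal Bootstrap

The target is a performance measure $\phi(F_1,\dots,F_m)$. We observe independent $X_{ij}\sim F_i$ for $i\le m$ and $j\le n$, where $n\ge2$. Let $\hat F_i$ be the empirical distributions and $\hat\phi=\phi(\hat F_1,\dots,\hat F_m)$. Replication $b$ draws $x^b_{ij}\sim\hat F_i$, independently over all indices, and evaluates $\phi$ at the empirical distributions of these draws. Call the result $\hat\phi^b$.

Let $\mathcal I_i$ be the influence function of $\phi$ in its $i$-th argument at $(\hat F_1,\dots,\hat F_m)$. The non-orthogonal and orthogonal parts of a replication are
$$
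I^b=\frac1n\sum_{i,j}\mathcal I_i(x^b_{ij}),\qquad R^b=\hat\phi^b-\hat\phi-I^b .
$$
The Standard and Orthogonal Bootstrap estimators are
$$
X_{sb}=2\hat\phi-\frac1B\sum_b\hat\phi^b,\qquad X_{ob}=2\hat\phi-\frac1B\sum_b(\hat\phi^b-I^b). \tag{1}
$$

### 2.1. Provable Improvement of Orthogonal Bootstrap

Let $k_i$ be a measurable positive definite kernel with reproducing kernel Hilbert space $\mathcal H_i$, and let $\mu_i(G)=\int k_i(x,\cdot)\,dG(x)$ be the mean embedding. We regard each $\mathcal H_i$ as a subspace of $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$ and suppose that
$$
\phi(G_1,\dots,G_m)=h\big(\mu_1(G_1),\dots,\mu_m(G_m)\big).
$$

**Assumption 2.1.** $\kappa:=\sum_i\mathbb E\,k_i(X_{i1},X_{i1})<\infty$.

**Assumption 2.2.** The map $h:\mathcal H\to\mathbb R$ is Fréchet differentiable, and $\nabla h$ is $L$-Lipschitz.

Both follow from the assumptions with the same numbers in Liu et al. (2024). That paper uses the maximum norm on the product space, which is equivalent to ours.

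Write $\mu=(\mu_i(F_i))_{i\le m}$, and set
$$
g=(g_1,\dots,g_m)=\nabla h(\mu),\qquad \sigma^2=\sum_i\operatorname{Var}g_i(X_{i1}).
$$
This is the total variance of the true influence functions. It is finite because $g_i(x)^2\le\|g_i\|^2k_i(x,x)$.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for any sequence $B\ge1$,*
$$
\operatorname{Var}_*X_{ob}=O_p\Big(\frac1{Bn^2}\Big),\qquad \operatorname{Var}_*X_{sb}=\frac{\sigma^2+o_p(1)}{Bn}.
$$
*In particular, suppose $B\ge Cn^\alpha$ with $C>0$ and $\alpha\ge0$. Then $\operatorname{Var}_*X_{ob}=O_p(n^{-2-\alpha})$ and $\operatorname{Var}_*X_{sb}=O_p(n^{-1-\alpha})$. The latter is $\Theta_p(n^{-1-\alpha})$ if and only if $\sigma>0$ and $B=O(n^\alpha)$.*

**Idea of the proof.** Resampling moves the embedding by about $n^{-1/2}$, in every conditional moment. The part $I^b$ is linear in this displacement, and $R^b$ is at most quadratic. Only $R^b$ enters $X_{ob}$, whereas both enter $X_{sb}$. The proof is in Section B.2.

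**Remark 2.4.** Liu et al. (2024) state the $\Theta_p$ bound without the last two conditions, although both are implicit in their argument. A lower bound requires reading $B\ge Cn^\alpha$ as $B\asymp n^\alpha$, since more replications make the error smaller. Positivity of $\sigma$ follows from their intermediate Assumption B.1. They infer that positivity from $h$ being non-constant, and Section 4.1 shows that this inference fails.

## 3. Variance Estimation via Orthogonal Bootstrap

The Infinitesimal Jackknife estimate of the variance of $\hat\phi$ is
$$
v=\frac1{n^2}\sum_{i,j}\mathcal I_i(X_{ij})^2 .
$$
The Standard Bootstrap reports the empirical variance of $\hat\phi^1,\dots,\hat\phi^B$, which is $V_{sb}=Q(I+R)$. The Orthogonal Bootstrap (Liu et al., 2024, Equation (4)) reports
$$
V_{ob}=v+Q(R)+\frac2B\sum_b(R^b-\overline R)(I^b-\overline I)=v+V_{sb}-Q(I). \tag{2}
$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for any sequence $B\ge2$,*
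$$
\operatorname{Var}_*V_{ob}=O_p\Big(\frac1{Bn^3}\Big),\qquad \frac{\sigma^4/4+o_p(1)}{Bn^2}\le\operatorname{Var}_*V_{sb}\le\frac{K\sigma^4+o_p(1)}{Bn^2},
$$
*where $K$ is an absolute constant. In particular, suppose $B\ge Cn^\alpha$ with $C>0$ and $\alpha\ge0$. Then $\operatorname{Var}_*V_{ob}=O_p(n^{-3-\alpha})$ and $\operatorname{Var}_*V_{sb}=O_p(n^{-2-\alpha})$. The latter is $\Theta_p(n^{-2-\alpha})$ if and only if $\sigma>0$ and $B=O(n^\alpha)$.*

**Remark 3.2.** If $B=1$, then $V_{ob}=v$ and $V_{sb}=0$. The upper bounds are then trivial, and no positive lower bound holds.

Theorem 3.1 is proved in Section B.3.

## 4. Examples

Both examples use the squared mean: $m=1$, $k(x,y)=xy$, $\mathcal H\cong\mathbb R$ and $h(t)=t^2$. Let $\bar X$ and $s^2$ be the empirical mean and variance of the data.

### 4.1. A Degenerate Influence Function

Let $X$ be uniform on $\{-1,1\}$. The kernel is bounded on this set, $h$ is non-constant with Lipschitz gradient, and $g=0$. So every hypothesis of the two theorems of Liu et al. (2024) holds, but $\sigma=0$. By Theorems 2.3 and 3.1,
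$$
\operatorname{Var}_*X_{sb}=o_p\Big(\frac1{Bn}\Big),\qquad \operatorname{Var}_*V_{sb}=o_p\Big(\frac1{Bn^2}\Big).
$$
Both printed lower bounds therefore fail here, even when $B\asymp n^\alpha$.

### 4.2. Sharpness of the Debiasing Bound

For any law of $X$, we have $R^b=(\sum_j\xi_j)^2$, where the $\xi_j=(x^b_{1j}-\bar X)/n$ are conditionally i.i.d. with mean zero and variance $s^2/n^2$. Hence
$$
\operatorname{Var}_*X_{ob}=\frac1B\Big(n\operatorname{Var}_*(\xi_1^2)+2n(n-1)\frac{s^4}{n^4}\Big)\ge\frac{s^4}{Bn^2}.
$$
If $0<\operatorname{Var}X<\infty$, the rate in Theorem 2.3 is attained. If $\mathbb E|X|<\infty$ but $\mathbb E\,k(X,X)=\mathbb EX^2=\infty$, then $s^2\to\infty$ almost surely and the rate fails. So no lower moment can replace the one in Assumption 2.1.

## 5. Conclusion and Discussion

The guarantees for Orthogonal Bootstrap follow from inequalities that hold on each data set, namely (7) and (8) below. Their constants do not depend on the kernel, the dimension or the number of inputs. Variance estimation involves eighth moments of the resampled embedding, but these require only second moments of the embedded data. This is why the two theorems share one short proof.

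## Organization of the Appendix

Section A proves two elementary inequalities. Section B applies them to the two parts of a replication and deduces the theorems.

## A. Preliminaries

**Lemma A.1 (Resampled sums).** *Let $u_{ij}$, for $i\le m$ and $j\le n$, be vectors in a real Hilbert space with $\sum_ju_{ij}=0$ for each $i$. Put $\tau^2=\sum_{i,j}\|u_{ij}\|^2$. Draw independent $\xi_{ij}$, with $\xi_{ij}$ uniform on the list $u_{i1},\dots,u_{in}$. Then, for every even $p\ge2$,*
$$
\mathbb E\Big\|\sum_{i,j}\xi_{ij}\Big\|^p\le(p\tau)^p .
$$

*Proof.* Index the draws by $t=(i,j)$. Each list is sampled $n$ times, and each entry has probability $1/n$. Since also $\|u_{ij}\|\le\tau$,
$$
\sum_t\mathbb E\|\xi_t\|^r=\sum_{i,j}\|u_{ij}\|^r\le\tau^r\qquad(r\ge2). \tag{3}
$$
Expand
$$
\Big\|\sum_t\xi_t\Big\|^p=\sum_{t_1,\dots,t_p}\langle\xi_{t_1},\xi_{t_2}\rangle\cdots\langle\xi_{t_{p-1}},\xi_{t_p}\rangle,
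$$
and group the terms by the partition $\pi$ of $\{1,\dots,p\}$ that records which indices coincide. There are at most $p^p$ partitions.

If $\pi$ has a singleton block, each of its terms is linear in a centered vector independent of the other factors, so it has mean zero. Otherwise, Cauchy–Schwarz, independence and (3) bound the expected sum of its terms by
$$
\prod_{A\in\pi}\sum_t\mathbb E\|\xi_t\|^{|A|}\le\tau^p. \qquad\square
$$

**Lemma A.2 (Sums over pairs).** *Let $Z^1,\dots,Z^B$ be i.i.d., and let $\psi_{ab}=\psi(Z^a,Z^b)$ be square integrable. Then*
$$
\operatorname{Var}\Big(\frac1{B^2}\sum_{a<b}\psi_{ab}\Big)\le\frac{\mathbb E\psi_{12}^2}{B}.
$$

*Proof.* Disjoint pairs give independent terms. There are at most $B^2/2$ pairs, and each meets at most $2B$ pairs. So at most $B^3$ covariances are nonzero, and each is at most $\mathbb E\psi_{12}^2$. $\square$

## B. Proof of Main Results

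### B.1. The Non-Orthogonal and Orthogonal Parts

Let $\hat\mu=(\hat\mu_1,\dots,\hat\mu_m)$ be the embedding of the data, and let $\hat\mu+\Delta^b$ be that of resample $b$. Put
$$
\hat g=\nabla h(\hat\mu),\qquad u_{ij}=\frac{k_i(X_{ij},\cdot)-\hat\mu_i}{n}\in\mathcal H,\qquad \tau^2=\sum_{i,j}\|u_{ij}\|^2 .
$$
The chain rule gives $\mathcal I_i(x)=\langle\hat g,k_i(x,\cdot)-\hat\mu_i\rangle$. Hence $I^b=\langle\hat g,\Delta^b\rangle$ and $v=\sum_{i,j}\langle\hat g,u_{ij}\rangle^2$. By Assumption 2.2,
$$
|R^b|=\Big|\int_0^1\langle\nabla h(\hat\mu+t\Delta^b)-\hat g,\Delta^b\rangle\,dt\Big|\le\frac L2\|\Delta^b\|^2 .
$$
Given the data, $\Delta^b$ is the resampled sum of the vectors $u_{ij}$, and $I^b$ is that of the scalars $\langle\hat g,u_{ij}\rangle$. Lemma A.1, with $p=8$ and $p=4$ respectively, gives
$$
\|R^b\|_4\lesssim L\tau^2,\qquad \|I^b\|_4\lesssim\sqrt v . \tag{4}
$$

**Lemma B.1.** *On every data set,*
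$$
\operatorname{Var}_*\overline I=\frac vB,\qquad\text{and, if }B\ge2,\qquad \frac{v^2}{4B}\le\operatorname{Var}_*Q(I)\lesssim\frac{v^2}{B}. \tag{5}
$$

*Proof.* Write $I^b=\sum_jY^b_j$ with $Y_j^b=\frac1n\sum_i\mathcal I_i(x^b_{ij})$. The $Y^b_j$ are conditionally i.i.d., with mean zero and variance $v/n$. This gives the first claim. The upper bound follows from (4) and Lemma A.2 with $\psi_{ab}=(I^a-I^b)^2$.

For the lower bound, expand $Q(I)=\frac1B\sum_b(I^b)^2-\overline I^{\,2}$ as a quadratic form in the $Y$'s. Each monomial $Y^b_jY^b_l$ with $j<l$ has coefficient $2(B-1)/B^2\ge1/B$. It is centered and uncorrelated with every other monomial of degree two, because one of its factors occurs only once in their product. Keeping only these monomials,
$$
\operatorname{Var}_*Q(I)\ge B\binom n2\frac1{B^2}\Big(\frac vn\Big)^2\ge\frac{v^2}{4B}. \qquad\square
$$

The next lemma is the only step that uses the law of the data.

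**Lemma B.2.** *Under Assumptions 2.1 and 2.2,*
$$
\tau^2=O_p(1/n),\qquad nv=\sigma^2+o_p(1). \tag{6}
$$

*Proof.* An empirical variance is at most the empirical second moment, so $\mathbb E\tau^2\le\kappa/n$. By independence, $\mathbb E\|\hat\mu-\mu\|^2\le\kappa/n$. Markov's inequality shows that $\tau$ and $\|\hat g-g\|\le L\|\hat\mu-\mu\|$ are both $O_p(n^{-1/2})$.

Let $v_0=\sum_{i,j}\langle g,u_{ij}\rangle^2$. The triangle inequality in $\mathbb R^{mn}$ and Cauchy–Schwarz give
$$
|\sqrt{nv}-\sqrt{nv_0}|\le\sqrt n\,\|\hat g-g\|\,\tau=o_p(1).
$$
Finally, $nv_0$ is the sum over $i$ of the empirical variances of $g_i(X_{i1}),\dots,g_i(X_{in})$. It tends to $\sigma^2$ by the law of large numbers. $\square$

### B.2. Simulating the Mean

*Proof of Theorem 2.3.* By (1), $X_{ob}=\hat\phi-\overline R$. The $R^b$ are conditionally i.i.d., so (4) gives
$$
\sqrt B\,\operatorname{sd}_*X_{ob}=\operatorname{sd}_*R^1\lesssim L\tau^2 . \tag{7}
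$$
By (6), this is $O_p(1/n)$, which proves the first claim.

Next, $X_{sb}=X_{ob}-\overline I$, so $|\operatorname{sd}_*X_{sb}-\operatorname{sd}_*\overline I|\le\operatorname{sd}_*X_{ob}$. With (5) and (6), this yields the second claim:
$$
\sqrt{Bn}\,\operatorname{sd}_*X_{sb}=\sqrt{nv}+O_p(n^{-1/2})=\sigma+o_p(1).
$$

If $B\ge Cn^\alpha$, then $n^\alpha/B$ is bounded and the stated upper bounds follow. Moreover, $n^{1+\alpha}\operatorname{Var}_*X_{sb}=(n^\alpha/B)(\sigma^2+o_p(1))$. This is bounded away from zero in probability exactly when $\sigma>0$ and $B=O(n^\alpha)$. $\square$

### B.3. Simulating the Variance

*Proof of Theorem 3.1.* By (2) and the pairwise formula for $Q$,
$$
V_{ob}-v=Q(I+R)-Q(I)=\frac1{B^2}\sum_{a<b}(R^a-R^b)(R^a-R^b+2I^a-2I^b).
$$
Lemma A.2, Cauchy–Schwarz and (4) give
$$
\sqrt B\,\operatorname{sd}_*V_{ob}\le2\|R^1\|_4\big(2\|R^1\|_4+4\|I^1\|_4\big)\lesssim L\tau^2\big(L\tau^2+\sqrt v\big). \tag{8}
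$$
By (6), this is $O_p(n^{-3/2})$, which proves the first claim.

Next, $V_{sb}=V_{ob}+Q(I)-v$, so $|\operatorname{sd}_*V_{sb}-\operatorname{sd}_*Q(I)|\le\operatorname{sd}_*V_{ob}$. Therefore
$$
n\sqrt B\,\operatorname{sd}_*V_{sb}=n\sqrt B\,\operatorname{sd}_*Q(I)+O_p(n^{-1/2}).
$$
By (5), the first term on the right lies between $nv/2$ and an absolute multiple of $nv$. Since $nv=\sigma^2+o_p(1)$, squaring gives the two-sided bound. The statements for $B\ge Cn^\alpha$ follow on multiplying by $n^\alpha/B$, as in Section B.2. $\square$
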